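# Kernel-Based Reinforcement Learning with an Unknown Kernel: The Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for kernel-based reinforcement learning assume that the learner is given a metric for which the MDP is Lipschitz. We study what is lost when it receives only a family of candidate metrics, any number of which may be wrong. For $K$ episodes, horizon $H$ and $A$ actions, we give an algorithm whose regret is at most $A^{H/2}$ times the bound for the best metric and bandwidth, plus $(A^HK)^{2/3}$, up to logarithms and powers of $H$. The size of the family enters logarithmically, and no mixing, reachability or nestedness condition is needed. For fixed $H$ and $A$, the algorithm attains the minimax rate $K^{\frac{d+1}{d+2}}$ for all covering dimensions $d\ge1$ at once, without knowing the metric, its dimension or the Lipschitz constants. A matching lower bound shows that neither term can be reduced without increasing the other, and that $d=1$ is the exact threshold for such adaptation.

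## 1. Introduction

Kernel-based reinforcement learning (RL) estimates the value of a state by averaging over nearby states (Ormoneit & Sen, 2002). Domingues et al. (2021) proved the first regret bound for this approach. Their algorithm, Kernel-UCBVI, takes as input a metric, Lipschitz constants, and a bandwidth tuned to the covering dimension. Their experiments show that a well-designed metric speeds up learning considerably, and they name learned metrics and adaptive bandwidths as open directions.

Making these choices from data is harder in RL than in regression. A kernel that is too coarse can make a good action look bad, and the agent then stops collecting the data that would reveal the mistake. If the coarse kernel is right, every episode spent checking it adds to the regret. We ask whether an agent can nevertheless do as well as if it had been given the best kernel.

**Related work.** For a known metric of dimension $d$, the minimax regret is $K^{\frac{d+1}{d+2}}$. Upper bounds are given by Song & Sun (2019) and Sinclair et al. (2023), and lower bounds come from contextual bandits (Rigollet & Zeevi, 2010; Slivkins, 2014). Long et al. (2026) improve the dependence on $H$ for smoothing kernels, again with known metric and constants. Song et al. (2024) learn a latent metric of known dimension under total-variation continuity.

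Adaptation to unknown smoothness is impossible for continuum-armed bandits (Locatelli & Carpentier, 2018; Hadiji, 2019). It is also impossible for contextual bandits at the fast rates allowed by a margin condition, unless a condition such as self-similarity is added (Gur et al., 2022). We consider finitely many actions and no margin condition, so these results do not apply.

Foster et al. (2020) ask when model selection is possible in regret minimization, and Marinov & Zimmert (2021) answer negatively for general policy classes. General reductions (Agarwal et al., 2017; Cutkosky et al., 2021; Lee et al., 2021) lose a power of $K$ when the competing rates have different exponents. Krishnamurthy et al. (2021) avoid a loss in contextual bandits when wrong models are clearly misspecified. Bounds for selecting a state representation depend on the sizes of the wrong representations (Maillard et al., 2013; Ortner et al., 2019).

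We borrow several ideas. Comparing an estimate with all less smooth alternatives is the method of Lepski (1991). Foster et al. (2019) exploit the fact that testing a model is cheaper than learning it. Xie & Jiang (2021) project Bellman residuals onto joint partitions. Exploring with probability inversely proportional to an estimated gap goes back to Abe & Long (1999); see also Simchi-Levi & Xu (2022). Our test statistic, and the device of hiding light elements among heavy ones, come from distribution testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas & Kane, 2016).

**Contributions.** **(1)** We prove an oracle inequality over metrics and bandwidths for every episodic MDP with finitely many actions and i.i.d. initial states. To our knowledge, it gives the first minimax-rate adaptation to an unknown metric and dimension in such MDPs. **(2)** We prove that its additive $K^{2/3}$ term is necessary, already with two candidates, two actions and $H=2$. **(3)** We determine the trade-off between the multiplicative and additive costs of adaptation, including the exponential dependence on $H$, for multiplicative factors of at least $A^{H/2}$.

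## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. Powers of two may have negative exponents. The symbol $c_0$ denotes a positive absolute constant that may change between statements.

**Markov decision processes.** The state space $\mathcal X$ is measurable and there are $A\ge2$ actions. At step $h\in[H]$, the pair $(x,a)$ produces a next state with law $P_h(\cdot|x,a)$ and a random reward with mean $r_h(x,a)$. Rewards are normalized to $[0,1/H]$, so values at step $h$ lie in $[0,b_h]$, where $b_h=(H-h+1)/H$. Let $T_hv=r_h+P_hv$, and
$$Q_h^*=T_hV^*_{h+1},\qquad V_h^*=\max_aQ_h^*(\cdot,a),\qquad V_{H+1}^*=0,\qquad \Delta_h=V_h^*-Q_h^*.$$

**Learning problem.** The agent plays a known number $K\ge2$ of episodes. Initial states are i.i.d. from an unknown distribution. The policy $\pi_k$ of episode $k$ may be randomized and history dependent. The regret is
$$\mathcal R(K)=\sum_{k=1}^K\mathbb E_{x_1}\big[V_1^*(x_1)-V_1^{\pi_k}(x_1)\big]=\sum_{k=1}^K\mathbb E_{\pi_k}\sum_{h=1}^H\Delta_h(x_h,a_h).$$

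A *candidate* is a sequence $\rho=(\rho_h)_{h\in[H]}$ of measurable, totally bounded pseudo-metrics on $\mathcal X$. Let $\mathcal N(\rho,\sigma)$ be the largest of their $\sigma$-covering numbers. The agent is given a family $\mathcal F$ of $M$ candidates. We do not assume that any of them is correct.

**Definition 1 (defect).** Let $\mathcal V_h$ be the set of functions $\mathcal X\to[0,b_h]$ that are $1$-Lipschitz for $\rho_h$, with $\mathcal V_{H+1}=\{0\}$. The defect $\zeta(\rho)$ is the least $\zeta\ge0$ such that
$$|T_hv(x,a)-T_hv(y,a)|\le\rho_h(x,y)+\zeta\quad\text{for all }h,x,y,a\text{ and }v\in\mathcal V_{h+1}.$$

The defects are unknown to the agent. Zero defect is a bisimulation condition in the sense of Ferns et al. (2004).

**Example 1 (Lipschitz MDPs).** Suppose, as in Domingues et al. (2021), that for a metric $\varrho$ each $r_h(\cdot,a)$ is $\lambda_r$-Lipschitz and each $x\mapsto P_h(\cdot|x,a)$ is $\lambda_p$-Lipschitz in the 1-Wasserstein distance. Put $L_h=\lambda_r\sum_{i=0}^{H-h}\lambda_p^i$. Since $L_h=\lambda_r+\lambda_pL_{h+1}$, the candidate $(L_h\varrho)_h$ has defect zero.

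**Lemma 1.** If $v:\mathcal X\to[0,b_{h+1}]$ satisfies $|v(x)-v(y)|\le\rho_{h+1}(x,y)+e$ for all $x,y$, then
$$|T_hv(x,a)-T_hv(y,a)|\le\rho_h(x,y)+\zeta(\rho)+e.$$
In particular, $|Q_h^*(x,a)-Q_h^*(y,a)|\le\rho_h(x,y)+H\zeta(\rho)$.

*Proof.* The function $\tilde v=\inf_y\{v(y)+\rho_{h+1}(\cdot,y)\}$ belongs to $\mathcal V_{h+1}$, and $0\le v-\tilde v\le e$. This proves the first claim, and backward induction gives the second. ∎

## 3. Algorithm

The algorithm, Kernel-Select, has inputs $\mathcal F$, $K$, a confidence level $\delta\in(0,1)$, and a trade-off parameter $\Lambda\ge A^{H/2}$. Set
$$\ell=10\log\frac{4MHK}{\delta},\qquad \kappa=\frac1{32H^2},\qquad \sigma_0=\Big(\frac{\ell A^H}{\Lambda K}\Big)^{1/3},$$
and write $\bar\sigma=\max(\sigma,\sigma_0)$ for any bandwidth $\sigma$.

### 3.1 Kernel Functions

Let $\Sigma$ be the set of powers of two in $[K^{-1/2},1]$. A *kernel* is a pair $(\rho,\sigma)\in\mathcal F\times\Sigma$. For each $h$, fix a smallest $\sigma$-net for $\rho_h$, and let $\phi_h(x)$ be the net point nearest to $x$, with ties broken in a fixed order. The kernel averages over states with the same $\phi_h$. It is *admissible* if
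$$\ell A\,\mathcal N(\rho,\sigma)\le K\sigma^2.\tag{1}$$

### 3.2 Exploration

The agent maintains a power of two $\epsilon\le1$ and functions $\gamma_h(x,a)$ with values in the set of *levels* $\Theta=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$. These functions estimate the gaps. Along a trajectory, define
$$G_0=\epsilon,\qquad G_h=\max\{G_{h-1},\gamma_h(x_h,a_h)\}.$$

The policy Explore first draws $\tau\in\Theta$ with $\mathbb P(\tau\ge\theta)=\epsilon/\theta$ for $\theta\in\Theta$. At each step it proposes a uniformly random action. If the resulting $G_h$ is at most $\tau$, it plays the action and *records* the transition with level $G_h$. Otherwise it stops recording and plays $\arg\min_a\gamma_h(x_h,a)$ at this and all later steps.

Let $\mathbb E_{\rm u}$ denote expectation under uniformly random actions. For any function $F$ of the first $h$ transitions,
$$\mathbb E_{\rm Explore}\big[\mathbf 1\{\text{step }h\text{ is recorded}\}F\big]=\mathbb E_{\rm u}\big[(\epsilon/G_h)F\big].\tag{2}$$

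### 3.3 Kernel Estimators and Tests

Each phase collects $H+3$ batches of episodes. The estimate $f$ of a kernel $(\rho,\sigma)$ is computed backward from $v_{H+1}=0$, using only batch $h$ at step $h$. Consider the recorded transitions $(x,a,r,x')$ at step $h$ with $\phi_h(x)=z$ and action $a$. Let $m(z,a)$ be their number and $\bar y(z,a)$ their average of $r+v_{h+1}(x')$. With the Lipschitz interpolation of Kernel-UCBVI, define
$$f_h(x,a)=\min\Big\{b_h,\ \min_{z:\,m(z,a)\ge1}\Big[\bar y(z,a)+\sqrt{\tfrac{\ell}{m(z,a)}}+\rho_h(\phi_h(x),z)\Big]\Big\},\qquad v_h=\max_af_h(\cdot,a).$$

The estimate is tested against every admissible kernel $(\rho',\sigma')$ with $\sigma'\ge\sigma$, at every step $h$ and level $\theta$. A transition recorded at step $h$ with level $\theta$ receives the label and residual
$$c=\Big(\phi'_h(x),\ a,\ \Big\lfloor \frac{f_h(x,a)}{\kappa\theta}\Big\rfloor\Big),\qquad Z_h=r+v_{h+1}(x')-f_h(x,a).$$
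Let $m_c$ count the label $c$ in batch $H+1$. Let $S_c$ and $S'_c$ be the sums of its residuals in batches $H+2$ and $H+3$. The estimate *passes* if, in all these tests,
$$U:=\sum_c\frac{S_cS'_c}{\ell+m_c}\le600\,t_\theta,\qquad\text{where } t_\theta=K\bar\sigma\min\{\sigma',\bar\sigma/\theta\}.\tag{3}$$

> **Algorithm 1: Kernel-Select**
>
> Initialize $\gamma\equiv1$, $\epsilon=1$, $\sigma=\min\Sigma$. Repeat the following phase, stopping after $K$ episodes in total.
>
> 1. Set $B=\lceil A^HK\bar\sigma/\Lambda\rceil$ and $n=B/\epsilon$. Play $H+3$ batches of $n$ episodes with Explore.
> 2. Compute and test the estimate of every admissible kernel with bandwidth $\sigma$.
> 3. If some estimate $f$ passes, replace each $\gamma_h(x,a)$ by the smallest power of two that is at least $\max\{\gamma_h(x,a)/2,\ v_h(x)-f_h(x,a)\}$, and halve $\epsilon$.
> 4. Otherwise, double $\sigma$. If $\sigma>1$, play arbitrarily from now on.

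## 4. Theoretical Guarantees & Discussion

Our benchmark is the usual bias-variance bound, optimized over all candidates and bandwidths:
$$\mathrm{Opt}=\min_{\rho\in\mathcal F}\ \inf_{\sigma>0,\ \sigma\ge\zeta(\rho)}\Big\{\sqrt{\ell A\,\mathcal N(\rho,\sigma)K}+K\sigma\Big\}.$$

**Theorem 1.** For every MDP, family $\mathcal F$ and $\Lambda\ge A^{H/2}$, with probability at least $1-\delta$, Kernel-Select satisfies
$$\mathcal R(K)\le c_0H^5\log^2(2K)\left[\Lambda\cdot\mathrm{Opt}+\ell^{1/3}\Big(\frac{A^{2H}K}{\Lambda^2}\Big)^{2/3}\right].$$
For $\Lambda=A^{H/2}$, the bracket equals $A^{H/2}\,\mathrm{Opt}+\ell^{1/3}(A^HK)^{2/3}$.

*Proof.* See Appendices A to C, and Section 5 for a sketch. ∎

**Corollary 1.** Let $\mathcal D$ be a class of measurable, totally bounded pseudo-metrics, with a finite $K^{-2}$-net $\mathcal D_0\subseteq\mathcal D$ in the supremum norm. Suppose that Example 1 holds for some $\varrho\in\mathcal D$ and $\lambda_r,\lambda_p\ge1$. Suppose also that the $u$-covering numbers of $\varrho$ are at most $\max\{1,(R/u)^d\}$, with $R,d\ge1$. There is a family of $O(|\mathcal D_0|H\log^2K)$ candidates, depending only on $\mathcal D_0,H,K$, for which Kernel-Select satisfies, with probability at least $1-\delta$,
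$$\mathcal R(K)\le c_{H,A}\,\ell^{1/3}\log^2(2K)\,(L_1R)^{\frac d{d+2}}K^{\frac{d+1}{d+2}}.$$
The constant $c_{H,A}$ depends only on $H$ and $A$.

For instance, the metrics $\|x-y\|_\infty^\alpha$ on $[0,1]^p$, with $\alpha\in[1/K,1]$, have a net of size polynomial in $K$. One algorithm therefore attains the rate $K^{\frac{\alpha+p}{2\alpha+p}}$ for all these Hölder exponents. For learned metrics $\|\psi_w(x)-\psi_w(y)\|$, where $\psi_w$ is a bounded network that is Lipschitz in a bounded weight vector $w\in\mathbb R^p$, one has $\log|\mathcal D_0|=O(p\log K)$. The exponent of $K$ is then that of the lowest-dimensional correct embedding.

For the lower bound, take $\mathcal X=\{0,1,\dots,N\}$ and two candidates. The *fine* candidate is the discrete metric, whose defect is zero for every MDP. The *coarse* candidate puts the nonzero states at distance $0$ from each other and at distance $1$ from state $0$. Call an MDP *coarse* if this candidate has defect zero. A learner told that the MDP is coarse faces a two-state problem.

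**Theorem 2.** Let $H\ge2$, $C=A^{H-2}$, $K\ge16$ and $N\ge\max\{64,C^{19}\}$. For every algorithm, at least one of the following holds:

- $\mathbb E\mathcal R(K)\ge K/(32H)$ on some MDP on $\mathcal X$;
- $\mathbb E\mathcal R(K)\ge\min\{K,(C^2N)^{2/3}\}/(512H)$ on some coarse MDP.

**Corollary 2.** Let $\Lambda\ge1$, $\Gamma\ge0$ and $N=\lfloor K/(100H\Lambda)^2\rfloor$, and assume $N\ge\max\{64,C^{19}\}$. Put $N_*=2$ for coarse MDPs and $N_*=N+1$ for the others. If an algorithm guarantees $\mathbb E\mathcal R(K)\le\Lambda\sqrt{N_*K}+\Gamma$ on all MDPs on $\mathcal X$, then
$$\Lambda\sqrt{2K}+\Gamma\ \ge\ c_0H^{-7/3}\min\Big\{K,\Big(\frac{A^{2H-4}K}{\Lambda^2}\Big)^{2/3}\Big\}.$$

**Corollary 3.** Let $H=A=2$, and let $\mathcal X$ consist of $[0,1]^d$, with the supremum distance, and one extra state at distance $1$ from the cube. Suppose an algorithm has expected regret $\widetilde O(K^{\frac{d+1}{d+2}})$ on all MDPs with $\lambda_r=\lambda_p=1$. Then its worst-case expected regret is $\Omega(K^{\frac23-\frac3{d+3}})$ over MDPs in which all points of the cube are equivalent.

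These three results are proved in Appendix D.

**Comparison to the lower bound.** Since $\mathrm{Opt}\ge\sqrt K$, Corollary 2 matches Theorem 1 for every $\Lambda\ge A^{H/2}$ such that $K/\Lambda^2$ is large enough. The match is up to factors polynomial in $A$, $H$ and $\log K$. In particular, adaptation forces an exponential dependence on $H$, although each of the two candidates alone admits a regret polynomial in $H$.

**The threshold $d=1$.** The exponent $\frac{d+1}{d+2}$ equals $\frac23$ at $d=1$. By Corollary 1, the minimax rates for all $d\ge1$ can be attained together. By Corollary 3 with $d$ large, this is false for the range $d\ge d_0$ whenever $d_0<1$.

**Finite abstractions.** Suppose the candidates are partitions, viewed as $\{0,1\}$-valued pseudo-metrics, and the smallest one with defect zero has $N_*$ cells. For fixed $H\ge2$ and $A$, the choice $\Lambda=A^{H/2}K^{1/14}$ gives regret $\widetilde O(\sqrt{N_*}K^{4/7})$. Conversely, by Corollary 2, a bound $\sqrt{N_*}K^p$ requires $p\ge\frac43(1-p)$. The exponent $4/7$ is therefore optimal for bounds of this form.

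**Computational complexity.** An admissible net has at most $K$ points, and $\gamma$ is determined by $O(\log K)$ stored estimates. Given the nets and access to the metrics, the running time is polynomial in $K,M,H,A$.

## 5. Proof sketch

We ignore logarithms and the dependence on $H$ and $A$. Let $\sigma_*$ be the best bandwidth. Write $s=K\sigma^2$ for the number of cells currently allowed, and $s_*=K\sigma_*^2$. A phase spends about $B=\sqrt{sK}$ regret on exploration and records up to $B/\theta$ transitions of level $\theta$.

### 5.1 Concentration

The statistic $U$ estimates the sum, over recorded transitions, of the squared mean residual of their label. With $D$ labels, its noise is of order $\sqrt D$. The test against the best kernel has at most $ss_*$ labels, so an estimate that passes has a sum of at most $\sqrt{ss_*}$. The undetected error then costs $\sqrt{ss_*}/B=\sqrt{s_*/K}$ per episode. This is the optimal rate, even if the current guess $s$ is far too small.

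Labels that are expected to appear less than once need a separate bound. Their signal competes with noise of order $\sqrt B$ from the other labels. This forces $s\ge\sqrt B$, that is, $B\ge K^{2/3}$.

### 5.2 Calibration

A passing estimate may come from a wrong metric, so it need not be optimistic, and its Bellman backups need not be smooth. We use only that $f-Q^*$ is nearly constant on each label. Errors are propagated backward in a conditional value-at-risk, which absorbs both averaging over a label and maximizing over actions. The factor $A^H$ is thus paid only once. Because levels fall by at most a factor of two per phase, errors do not accumulate across phases.

### 5.3 Bounding the regret

The estimate of the best kernel passes its tests, so $\sigma$ never exceeds $\sigma_*$. There are $O(\log K)$ phases, each spending at most $K\sigma_*+K^{2/3}$ on exploration. Undetected errors add $K\sigma_*$.

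## 6. Conclusion

For a fixed horizon and action set, the metric and bandwidth of a kernel-based agent can be chosen from data at an additive cost of order $K^{2/3}$, and this cost is unavoidable. We do not know whether the trade-off of Corollary 2 is attainable for $\Lambda<A^{H/2}$. If it is, the exponential dependence on $H$ could be confined to the additive term. Our analysis also leaves open adversarial initial states, which Kernel-UCBVI allows, and efficient search in exponentially large families.

## Appendix A. Concentration

We use two standard bounds. By Chernoff's inequality, a binomial variable $X$ with mean $\mu$ satisfies, with probability at least $1-2e^{-\ell/2}$,
$$\tfrac12(\ell+\mu)\le\ell+X\le2(\ell+\mu).\tag{4}$$
By Bernstein's inequality, independent variables with $|Y_i|\le b$ and $\sum_i\mathbb EY_i^2\le V$ satisfy, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\sqrt{2V\ell}+2b\ell.\tag{5}$$

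### A.1 The test statistic

**Lemma 2.** Consider three independent batches of $n$ i.i.d. observations with a common law. Each observation is either discarded or carries one of $D$ labels and a residual in $[-1,1]$. Let $n_c=\mathbb Em_c$, $\mu_c=\mathbb ES_c$, $\bar n=\sum_cn_c$, and
$$\Psi=\sum_c\frac{\mu_c^2}{\ell+n_c},\qquad\omega=\min\Big\{\ell\sqrt D,\ \sqrt{\ell(\bar n+\ell)}\Big\}.$$
With probability at least $1-12De^{-\ell/2}$, the statistic $U$ of (3) satisfies
$$\Psi/4-37\omega\le U\le3\Psi+37\omega.$$

*Proof.* Let $w_c=1/(\ell+m_c)$ and $\Psi_w=\sum_cw_c\mu_c^2$. Condition on a first batch for which (4) holds for every label. Then
$$w_c\le\frac2{\ell+n_c},\qquad \Psi/2\le\Psi_w\le2\Psi.$$

Apply (4) to the label counts and the total count of the second batch, and (5) to each $S_c$. This gives
$$|w_cS_c|\le4,\qquad\sum_c|S_c|\le2(\ell+\bar n),\qquad(S_c-\mu_c)^2\le8\ell(\ell+n_c).$$
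Hence $W=\sum_cw_cS_c^2$ satisfies both $W\le2\Psi_w+32\ell D$ and $W\le8(\ell+\bar n)$. It follows that $\ell W\le2\ell\Psi_w+32\omega^2$.

The quantity $\sum_cw_c\mu_cS_c$ is a sum over the second batch of independent terms bounded by $2$. Their total second moment is at most $\sum_cn_cw_c^2\mu_c^2\le2\Psi_w$. By (5),
$$\Big|\sum_cw_c\mu_cS_c-\Psi_w\Big|\le2\sqrt{\ell\Psi_w}+4\ell.$$
Given the first two batches, $U$ is a sum over the third of independent terms bounded by $4$, with total second moment at most $2W$. Thus
$$\Big|U-\sum_cw_c\mu_cS_c\Big|\le2\sqrt{\ell W}+8\ell.$$
Since $\ell\le\omega$, we obtain $|U-\Psi_w|\le5\sqrt{\ell\Psi_w}+24\omega\le\Psi_w/2+37\omega$. The failure probabilities sum to at most $(6D+6)e^{-\ell/2}$. ∎

### A.2 The estimate of a correct kernel

**Lemma 3.** Let $(\rho,\sigma)$ be admissible with $\zeta(\rho)\le\sigma$, and let $n\le K$. With probability at least $1-4HKe^{-\ell/2}$, its estimate satisfies, for every $h$,
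$$n\,\mathbb E_{\rm Explore}\Big[\mathbf 1\{\text{step }h\text{ is recorded}\}\,(T_hv_{h+1}-f_h)^2(x_h,a_h)\Big]\le160K\sigma^2.$$

*Proof.* Fix $h$, condition on batches $h+1,\dots,H$, and put $q=T_hv_{h+1}$. By construction, $|v_{h+1}(x)-v_{h+1}(y)|\le\rho_{h+1}(x,y)+2\sigma$. Lemma 1 gives
$$|q(x,a)-q(y,a)|\le\rho_h(x,y)+3\sigma.$$

Given the recorded state-action pairs at step $h$ of batch $h$, the regression targets are independent, lie in $[0,1]$, and have means given by $q$. By Hoeffding's inequality, each nonempty cell satisfies, with probability at least $1-2e^{-2\ell}$,
$$|\bar y(z,a)-q(z,a)|\le\sqrt{\ell/m(z,a)}+4\sigma.$$
On these events, every term in the minimum defining $f_h(x,a)$ is at least $q(x,a)-8\sigma$. If $m=m(\phi_h(x),a)\ge1$, the term $z=\phi_h(x)$ is at most $q(x,a)+8\sigma+2\sqrt{\ell/m}$. Using also $|f_h-q|\le1$, we get, for every $m\ge0$,
$$(f_h-q)^2(x,a)\le128\sigma^2+\frac{16\ell}{\ell+m}.$$
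By (4), $\ell+m$ is at least half the expected count of the cell. Summing over cells gives $128n\sigma^2+32\ell A\mathcal N(\rho,\sigma)\le160K\sigma^2$. By (1), the union bound is over at most $HK$ cells. ∎

## Appendix B. Good event

Choose $\rho^*$ and $u\ge\zeta(\rho^*)$ attaining $\mathrm{Opt}$ within a factor of two. Let $\sigma_*$ be the smallest power of two that is at least $\max\{u,\sqrt{\ell A\mathcal N(\rho^*,u)/K}\}$. Then
$$K\sigma_*\le4\,\mathrm{Opt}.\tag{6}$$
If $\sigma_*>1$, Theorem 1 follows from $\mathcal R(K)\le K$. We therefore assume $\sigma_*\le1$. Then $(\rho^*,\sigma_*)$ is an admissible kernel and $\zeta(\rho^*)\le\sigma_*$.

Let $J=2+\lceil\log_2K\rceil$. A completed phase has $1/\epsilon\le n\le K$, and it either halves $\epsilon$ or doubles $\sigma$. Hence there are at most $2J$ phases, and $|\Theta|,|\Sigma|\le J$ throughout.

Fix a phase and an estimate $f$. Let $\mathcal C_h$ be the finite $\sigma$-field generated by $G_h$ and by the label computed with $(\rho',\sigma')=(\rho^*,\sigma_*)$ and $\theta=G_h$. Put $\bar Z_h=\mathbb E_{\rm u}[Z_h\mid\mathcal C_h]$.

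**Proposition 1.** With probability at least $1-\delta$, we have $\sigma\le\sigma_*$ in every phase, and every estimate that passes satisfies
$$A^H\,\mathbb E_{\rm u}\big(|\bar Z_h|-\kappa G_h\big)_+\le1500\,J\Lambda\sigma_*/\kappa\qquad\text{for all }h.\tag{7}$$

*Proof.* Consider one test, and write $\mathcal N,\mathcal N'$ for the covering numbers of its two kernels. For each action, $f_h(\cdot,a)$ takes at most $\mathcal N$ values, all in $[0,1]$. The number of labels is thus $D\le A\mathcal N'\min\{\mathcal N,2/(\kappa\theta)\}$. By (1),
$$\ell\sqrt D\le K\sigma\sigma',\qquad\ell D\le\frac{2K\sigma'^2}{\kappa\theta}.\tag{8}$$
By (2), $\bar n\le B/\theta$. Since $1\le\ell\le K\sigma^2$, we have $\ell B\le\ell+K^2\sigma_0^3\bar\sigma\le2K^2\bar\sigma^4$. Therefore $\ell(\bar n+\ell)\le3K^2\bar\sigma^4/\theta^2$. Together with (8), this gives $\omega\le2t_\theta$.

Apply Lemma 2 to every test of every completed phase, conditionally on the past and on the first $H$ batches. Apply Lemma 3 to $(\rho^*,\sigma_*)$ in the completed phases with $\sigma=\sigma_*$. A phase has at most $M^2HJ^2$ tests, each with $D\le K^2$. As $J\le2K$, the total failure probability is at most $256M^2HK^5e^{-\ell/2}\le\delta$. Assume that no failure occurs.

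*The best kernel passes.* Suppose $\sigma=\sigma_*$ and $f$ is the estimate of $(\rho^*,\sigma_*)$. The label is determined before the transition is drawn, and the conditional mean of $Z_h$ is $(T_hv_{h+1}-f_h)(x_h,a_h)$. In any test, Jensen's inequality and Lemma 3 give
$$\Psi\le\sum_{c:\,n_c>0}\mu_c^2/n_c\le160K\sigma^2\le160t_\theta.$$
So $U\le554t_\theta$, and $f$ passes. Hence $\sigma$ never exceeds $\sigma_*$.

*Passing estimates have small projected residuals.* Since $\sigma\le\sigma_*$, every estimate is tested against $(\rho^*,\sigma_*)$. If it passes, Lemma 2 gives $\Psi\le2700t_\theta$ in those tests.

For labels with $n_c\ge\ell$, use $(y-s)_+\le y^2/(4s)$ and $t_\theta\le K\bar\sigma\sigma_*$:
$$\sum_{n_c\ge\ell}(|\mu_c|-\kappa\theta n_c)_+\le\frac{\Psi}{2\kappa\theta}\le\frac{1350K\bar\sigma\sigma_*}{\kappa\theta}.$$
For the other labels, use Cauchy–Schwarz, (8) and $t_\theta\le K\bar\sigma^2/\theta$:
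$$\sum_{n_c<\ell}|\mu_c|\le\sqrt{2\ell D\Psi}\le\frac{104K\bar\sigma\sigma_*}{\sqrt\kappa\,\theta}.$$
By (2), the atom $(\theta,c)$ of $\mathcal C_h$ has probability $\theta n_c/B$ under uniform actions, and $\bar Z_h=\mu_c/n_c$ on it. Each level therefore contributes at most $1500K\bar\sigma\sigma_*/(\kappa B)$ to the expectation in (7). Sum over the levels and use $B\ge A^HK\bar\sigma/\Lambda$. ∎

## Appendix C. Calibration and regret bound

For a bounded function $F$ of the trajectory, define
$$\|F\|_j=\inf_{t\ge0}\big\{t+A^j\,\mathbb E_{\rm u}(F-t)_+\big\}.$$
This is a conditional value-at-risk of $F_+$ (Rockafellar & Uryasev, 2000). It has four properties.

- **(N1)** It is monotone, subadditive and positively homogeneous. Moreover $\|F\|_j=\|F_+\|_j\le A^j\mathbb E_{\rm u}F_+$, and $\|b\|_j\le b$ for constants $b\ge0$.
- **(N2)** Conditional expectation under $\mathbb E_{\rm u}$ does not increase it, by Jensen's inequality.
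- **(N3)** If $F$ depends on $(x_1,a_1,\dots,x_h,a_h)$, then $\|\max_{a_h}F\|_{h-1}\le\|F\|_h$. To see this, bound the maximum of $(F-t)_+$ by its sum over $a_h$.
- **(N4)** If $F$ depends on $(x_1,a_1,\dots,x_h)$, then $\mathbb E_\pi F\le\|F\|_{h-1}$ for every policy $\pi$. Indeed, the law of this prefix under $\pi$ has density at most $A^{h-1}$ with respect to its law under uniform actions.

Set $\eta=1600J\Lambda\sigma_*/\kappa$ and $t_*=16H\eta$.

**Definition 2.** The pair $(\gamma,\epsilon)$ is *calibrated* if there are functions $\xi_h(x_1,a_1,\dots,x_h)\ge0$ with $\|\xi_h\|_{h-1}\le t_*$ such that, on every trajectory and for every $h$,
$$G_h\le G_{h-1}+3\Delta_h+\xi_h,\tag{9}$$
$$\Delta_h\le3G_h+\xi_h.\tag{10}$$
Here $\Delta_h$ stands for $\Delta_h(x_h,a_h)$. Note that $\xi_h$ does not depend on $a_h$.

**Proposition 2.** On the event of Proposition 1, $(\gamma,\epsilon)$ is calibrated in every phase.

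*Proof.* Initially $G_h\equiv1$, and $\xi_h=0$ works. Suppose that $(\gamma,\epsilon)$ is calibrated and is updated with a passing estimate $f$. Define
$$g_h=|f_h-Q_h^*|,\qquad E_h(x)=\max_a\big\{g_h(x,a)-\tfrac12\Delta_h(x,a)\big\},\qquad E_{H+1}=0.$$
We have $v_h-V_h^*=\max_a(f_h-Q_h^*-\Delta_h)\le E_h$. Evaluating at an optimal action gives $V_h^*-v_h\le E_h$. With $\hat\Delta_h=v_h-f_h$, it follows that
$$|v_h-V_h^*|\le E_h,\qquad|\hat\Delta_h-\Delta_h|\le2E_h+\tfrac12\Delta_h.\tag{11}$$

*Step 1: one backup.* On an atom of $\mathcal C_h$, the function $f_h$ varies by at most $\kappa G_h$. By Lemma 1, $Q_h^*$ varies by at most $b=(H+2)\sigma_*$. The Bellman equation gives
$$\mathbb E_{\rm u}[f_h-Q_h^*\mid\mathcal C_h]=-\bar Z_h+\mathbb E_{\rm u}\big[(v_{h+1}-V_{h+1}^*)(x_{h+1})\mid\mathcal C_h\big].$$
Hence, almost surely under uniform actions,
$$g_h\le|\bar Z_h|+\mathbb E_{\rm u}[E_{h+1}\mid\mathcal C_h]+\kappa G_h+b.$$
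Let $\alpha_h=2\kappa(H-h+1)\le1/(16H)$, and put $X_h=\|E_h-\alpha_hG_{h-1}\|_{h-1}$, so that $X_{H+1}=0$. Since $G_h$ is $\mathcal C_h$-measurable,
$$g_h-\alpha_hG_h\le\big(|\bar Z_h|-\kappa G_h\big)+b+\mathbb E_{\rm u}[E_{h+1}-\alpha_{h+1}G_h\mid\mathcal C_h].$$
By (7), (N1) and (N2),
$$\|g_h-\alpha_hG_h\|_h\le\eta+X_{h+1}.\tag{12}$$

*Step 2: maximizing over actions.* By (9) and $3\alpha_h\le\frac12$, every choice of $a_h$ satisfies
$$g_h-\tfrac12\Delta_h-\alpha_hG_{h-1}\le g_h-\alpha_hG_h+\alpha_h\xi_h.$$
Maximize over $a_h$ and apply (N3) and (12). This gives $X_h\le\eta+X_{h+1}+t_*/(16H)$, and so
$$X_h\le H\eta+t_*/16=t_*/8.$$

*Step 3: the update.* Let $G'_h$ be the levels after the update. Put
$$Y_h=(E_h-\alpha_hG_{h-1})_+,\qquad\xi'_h=\xi_h/2+4Y_h.$$
Then $\|\xi'_h\|_{h-1}\le t_*/2+4X_h\le t_*$. The update rule gives $G'_0=G_0/2$ and
$$\max\{G_h/2,\hat\Delta_h\}\le G'_h\le\max\{G'_{h-1},\,G_h/2,\,2\hat\Delta_h\}.$$
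As $\alpha_h\le1/8$, we have $4E_h\le G'_{h-1}+4Y_h$. By (9) and (11),
$$G_h/2\le G'_{h-1}+\tfrac32\Delta_h+\xi_h/2,\qquad2\hat\Delta_h\le3\Delta_h+4E_h\le G'_{h-1}+3\Delta_h+4Y_h.$$
This proves (9) for $G'$ and $\xi'$. Finally, (11) gives $\Delta_h\le2\hat\Delta_h+4E_h\le3G'_h+4Y_h$, which proves (10). ∎

### C.1 Proof of Theorem 1

Work on the event of Proposition 1, and consider one episode of Explore. While it records, $G_h\le\tau$. Afterwards it minimizes $\gamma_h(x_h,\cdot)$, so $G_h$ is no larger than it would be for an optimal action. Then (9) gives $G_h\le G_{h-1}+\xi_h$.

Thus $G_h\le\tau+\sum_i\xi_i$ at all steps, and (10) yields
$$\sum_h\Delta_h\le3H\tau+4H\sum_h\xi_h.$$
We have $\mathbb E\tau\le J\epsilon$. By (N4), the regret of the episode is at most $3HJ\epsilon+4H^2t_*$.

A phase has at most $4HB/\epsilon$ episodes. Since $\sigma\le\sigma_*$ and $A^H/\Lambda\le\Lambda$,
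$$B\le1+\frac{A^HK(\sigma_*+\sigma_0)}\Lambda\le B_{\max}:=2\Lambda K\sigma_*+\ell^{1/3}\Big(\frac{A^{2H}K}{\Lambda^2}\Big)^{2/3}.$$
Summing over at most $2J$ phases gives $\mathcal R(K)\le24H^2J^2B_{\max}+4H^2Kt_*$. We conclude with $t_*=O(H^3J\Lambda\sigma_*)$ and (6). ∎

### C.2 Proof of Corollary 1

Let $\mathcal F$ consist of the candidates $(L'_h\varrho_0)_h$ with $\varrho_0\in\mathcal D_0$. Here $L'_h$ is computed as in Example 1 from a power of two $\lambda'_r$ and a power $\lambda'_p$ of $1+1/H$, both in $[1,2K]$.

We may assume $L_1,\ell\le K$, since the bound is otherwise trivial. Round $\lambda_r$ and $\lambda_p$ up to the grids; when $H=1$, $\lambda_p$ plays no role. Then $(L'_h\varrho)_h$ has defect zero and $L'_1\le2eL_1\le6L_1$.

Replacing $\varrho$ by its nearest element of $\mathcal D_0$ changes each pseudo-metric by at most $6/K$. By Lemma 1, the resulting candidate $\rho$ has $\zeta(\rho)\le12/K$. For $\sigma\ge12/K$, it also has $\mathcal N(\rho,\sigma)\le\max\{1,(12L_1R/\sigma)^d\}$. Bound $\mathrm{Opt}$ using
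$$\sigma=12(L_1R)^{\frac d{d+2}}(\ell/K)^{\frac1{d+2}},$$
and apply Theorem 1 with $\Lambda=A^{H/2}$. The additive term is absorbed because $d\ge1$. ∎

## Appendix D. Lower bounds

### D.1 Proof of Theorem 2

Let $n=\lfloor\min\{K,(C^2N)^{2/3}\}/16\rfloor$ and $I=\lfloor N/C\rfloor$. Then $1\le n\le N/16$.

**Construction.** Rewards occur only at step $H$. State $0$ is absorbing and pays $5/(8H)$. Episodes start at state $1$. At step $1$, from any nonzero state, action $1$ *enters*, and all other actions lead to state $0$.

On entering, a lock $i\in[I]$ is drawn uniformly. During steps $2,\dots,H-1$ the agent types a word of $H-2$ actions. At these steps the state is nonzero and encodes $i$ and the letters typed so far. There are enough states because $IC\le N$, and unused nonzero states copy a used one. For $H=2$ the word is empty.

At step $H$ the agent is at a *leaf* $y\in[N]$. A set of $4n$ leaves is *heavy*, and the others are *light*. Each lock has a secret word. A wrong word leads to a uniform heavy leaf. The secret word leads to a uniform heavy leaf or a uniform light leaf, with probability $1/2$ each.

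At the leaf, a bit $z$ is generated, and action $a$ pays $1/H$ if $z=\mathbf 1\{a=1\}$ and $0$ otherwise. There are two hypotheses.

- Under the **null**, $z$ is a fresh fair bit at every visit.
- Under the **alternative**, this holds at heavy leaves, while each light leaf has one fixed bit.

The heavy set, the secrets and the fixed bits are drawn uniformly and independently. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the interaction.

Under the null, all nonzero states have the same mean rewards and the same probabilities of moving to $0$. Every null MDP is therefore coarse. In it, entering has value $1/(2H)$ and gap $1/(8H)$. Under the alternative, entering has optimal value $3/(4H)$, so not entering has gap $1/(8H)$.

Let $\mathcal E$ be the event that the agent enters at most $n$ times. We will show that
$$|\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)|\le1/4.\tag{13}$$
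This suffices. If $\mathbb P_0(\mathcal E)\le3/4$, the average regret under the null is at least $(n+1)/(32H)$. Otherwise $\mathbb P_1(\mathcal E)\ge1/2$, and the average regret under the alternative is at least $(K-n)/(16H)\ge K/(32H)$.

**Removing adaptivity.** The event $\mathcal E$ depends only on the agent's randomness and the outcomes of its first $n$ entries. Draw their locks $i_1,\dots,i_n$ in advance. Call an entry *repeated* if its lock occurs more than once in this list, and let $r$ be the number of repeated entries. Then
$$\mathbb Er\le n^2/I\le2n^2C/N.$$

Condition on the list of locks. At an entry that is not repeated, the secret is used only once. Whatever word is typed, it is correct with probability $1/C$, independently of all other entries. We may therefore draw the leaf in advance, light with probability $1/(2C)$.

For a repeated entry, we draw two leaves in advance, light with probabilities $0$ and $1/2$. A simulator draws the secrets of the repeated locks itself and uses the appropriate leaf.

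The interaction up to the decision to enter for the $(n+1)$-th time can thus be generated from at most $2n$ pairs $(y_j,z_j)$, by the same procedure under both hypotheses. Given the heavy set, the $y_j$ are independent. Their odds $o_j$ of being light satisfy
$$o_j\le1,\qquad\sum_jo_j^4\le nC^{-4}+r.\tag{14}$$
The law of $(y_j)$ is the same under both hypotheses. It remains to compare the laws of the bits given $(y_j)$.

**Which observed leaves are light.** Condition on $(y_j)$. Let $D\le2n$ be the number of distinct observed leaves, and let $\mathcal L$ be the set of light ones among them. Put $\beta=4n/(N-4n)$, so that $\beta\le\min\{1/3,8n/N\}$. By Bayes' rule, for a set $S$ of observed leaves,
$$\mathbb P(\mathcal L=S)\ \propto\ \binom{N-D}{4n-D+|S|}\prod_{j:\,y_j\in S}(o_j\beta).$$
Adding one leaf to $S$ multiplies the binomial coefficient by
$$\frac{N-4n-|S|}{4n-D+|S|+1}\le\frac2\beta.$$
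Let $q_y=\frac2\beta\prod_{j:\,y_j=y}(o_j\beta)$. Comparing each superset $S'$ of $S$ with $S'\setminus S$ gives
$$\mathbb P(S\subseteq\mathcal L)\le\prod_{y\in S}q_y.\tag{15}$$

**Comparing the bits.** Let $k_y$ be the number of indices $j$ with $y_j=y$. Under the null, the bits are uniform. Under the alternative, their density given $\mathcal L$, with respect to the uniform law, is
$$\prod_{y\in\mathcal L}2^{k_y-1}\mathbf 1\{\text{all bits at }y\text{ agree}\}.$$
Let $\mathcal L'$ be an independent copy of $\mathcal L$. The chi-square divergence of the alternative from the null satisfies
$$1+\chi^2=\mathbb E\prod_{y\in\mathcal L\cap\mathcal L'}2^{k_y-1}=\sum_S\mathbb P(S\subseteq\mathcal L)^2\prod_{y\in S}(2^{k_y-1}-1)\le\exp\Big(\sum_{y:\,k_y\ge2}2^{k_y-1}q_y^2\Big),$$
where the last step uses (15).

For a leaf with $k_y\ge2$, choose two of its indices $j,j'$. Since $2o_i^2\beta^2\le1$ for every $i$,
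$$2^{k_y-1}q_y^2=\frac2{\beta^2}\prod_{i:\,y_i=y}(2o_i^2\beta^2)\le8\beta^2o_j^2o_{j'}^2\le4\beta^2(o_j^4+o_{j'}^4).$$
Use $\mathrm{KL}\le\log(1+\chi^2)$ and (14), and average over the leaves and locks:
$$\mathrm{KL}\le256\Big(\frac{n^3}{C^4N^2}+\frac{2n^4C}{N^3}\Big)\le\frac1{16}+\frac1{128}<\frac18.$$
The second inequality uses $n\le(C^2N)^{2/3}/16$ and $C^{19}\le N$. Pinsker's inequality now gives (13). ∎

### D.2 Proof of Corollary 2

The choice of $N$ gives $\Lambda\sqrt{(N+1)K}\le K/(64H)$. In the first case of Theorem 2, it follows that $\Gamma\ge K/(64H)$. In the second case,
$$\Lambda\sqrt{2K}+\Gamma\ge\min\{K,(C^2N)^{2/3}\}/(512H),$$
and we substitute $N\ge K/(2(100H\Lambda)^2)$. ∎

### D.3 Proof of Corollary 3

Take $K$ large, $j=\lceil K^{1/(d+3)}\rceil$ and $N=j^d$. Use the construction of Appendix D.1 with $H=2$. The extra state plays the role of state $0$, and the nonzero states are placed on a grid of spacing $1/j$ in the cube. Multiply all rewards by $1/j$.

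The mean rewards are now $1$-Lipschitz on the grid. Extend them to $1$-Lipschitz functions on the cube with values in $[0,1/(2j)]$, using the constant extension under the null. Give all points of the cube the same transitions. Since $\mathcal X$ has diameter $1$, these MDPs satisfy Example 1 with $\lambda_r=\lambda_p=1$. Under the null, all points of the cube are equivalent.

All gaps have been divided by $j$. By the proof of Theorem 2, either the regret is $\Omega(K/j)=\Omega(K^{\frac{d+2}{d+3}})$ on some Lipschitz MDP, or it is $\Omega(N^{2/3}/j)=\Omega(K^{\frac23-\frac3{d+3}})$ on some null MDP. The hypothesis excludes the first case. ∎
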